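# The Value of Knowing the Expected Frequencies of Observed Cells in Very Sparse Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent Poisson counts in $n$ cells have means $\tau\lambda_j$, where the average of the $\lambda_j$ is at most one and $\tau$ is the sparsity rate. We compare these data with an *annotated* sample of rate $\rho$, in which every observation also discloses the exact value $\lambda_j$ of its cell. Let $\rho\to0$ and $n\rho\to\infty$, and consider all real $\ell_1$-Lipschitz functionals that have a uniformly consistent estimator from the annotated sample. We prove that they all have one from the plain counts if and only if $\tau\log(1/\rho)\to\infty$. No symmetry or additivity is assumed. Hence annotation does not enlarge the class of such functionals that can be estimated from $o(n)$ observations. The underlying risk bound is nonasymptotic and also holds for Lipschitz parameters with values in Hilbert or $L^1$ spaces. With an extra factor of order $\log n/\log(1/\rho)$, it holds in every separable metric space.

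*Keywords:* structural distribution, sparsity rate, auxiliary information, probability-revealing samples, comparison of experiments, minimax risk.

## 1. Introduction

Suppose that independent counts in $n$ cells follow the Poisson sampling scheme

$$\mathbf y\sim Poisson_n(\tau\lambda),\qquad \lambda\in\mathcal L:=\{\lambda\in[0,\infty)^n:\|\lambda\|\le1\},\qquad \|\lambda\|:=\frac1n\sum_{j=1}^n|\lambda_j|. \tag{1}$$

The choice $\lambda=n\mathbf p$ gives the poissonized multinomial scheme with $N=\tau n$ observations, and $\|\cdot\|$ then measures the $\ell_1$ distance between probability vectors. Following Radavičius (2020), we call $\tau$ the *sparsity rate* and say that the data are *very sparse* if $\tau\to0$. The vector $\lambda$ of expected frequencies cannot be recovered from such data. We ask which of its features can be, and how the answer depends on auxiliary information.

**Structural distribution** The best studied feature is the empirical structural distribution $G_n=n^{-1}\sum_j\delta_{\lambda_j}$ (Khmaladze 1988; Klaassen and Mnatsakanov 2000). Radavičius (2020) estimates its limit from very sparse data, given a partition of the cells into groups described by a parametric family.

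Without such assumptions the threshold is $\tau\log n\to\infty$ (Valiant and Valiant 2011). For $1/\log n\le\tau\le1$, the minimax Wasserstein risk has order $(\tau\log n)^{-1/2}$ (Han, Jiao, and Weissman 2018). Hao and Orlitsky (2019) obtain comparable bounds for additive Lipschitz functionals $\sum_jf_j(p_j)$ that need not be symmetric. These results rely on the symmetric or additive form of the parameter.

**Auxiliary information** The most one can be told about the frequency of an observed cell is its exact value. Sampling with this information has been studied by Batu, Dasgupta, Kumar, and Rubinfeld (2005), Canonne and Rubinfeld (2014), and Onak and Sun (2018), who speak of *probability-revealing samples*. Eden *et al.* (2021) use predicted values instead. Estimation in these models is often easy. For example, $G_n$ can be estimated by inverse probability weighting.

We show that this information can be removed from an arbitrary estimator of a real Lipschitz functional in scheme (1). An annotated sample of size $N^*\ge1$, with $N^*/n$ small enough in terms of $\delta$, can be replaced by a plain sample of size

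$$N=\frac{n}{\delta^2\log(n/N^*)}.$$

The maximal risk $r$ then becomes at most $4r+O(\delta)$. Thus, at fixed accuracy, $o(n)$ annotated observations can be replaced by $o(n)$ plain ones, and $n^{0.99}$ annotated observations by $O(n/\log n)$ plain ones. The logarithm cannot be improved. The known rate for $G_n$ is a special case. We know of no earlier general reduction between the two kinds of data.

The method is to simulate an annotated sample, drawn from a slightly perturbed $\lambda$, by a *signed* kernel applied to the counts. The total variation of this kernel may be exponentially large. Nevertheless, the kernel is a contraction in $L^2$ at every $\lambda$, so it preserves means and does not increase variances. It is built from a deconvolution kernel (Stefanski and Carroll 1990). Signed kernels also appear in the reductions of Lou, Bresler, and Pananjady (2024), where they have to be close to Markov kernels.

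Section 2 contains the results and examples, and Section 3 the proofs.

## 2. Removing the auxiliary information

An *annotated sample of rate* $\rho$ from $\lambda$ consists of the records

$$w_j=\big(x_j,\ \lambda_j\mathbf 1\{x_j>0\}\big),\quad j=1,\dots,n,\qquad \mathbf x\sim Poisson_n(\rho\lambda).$$

A *parameter* is a map $T$ from $\mathcal L$ to a separable metric space $(\mathcal M,d)$. Both $T$ and $\mathcal M$ may depend on $n$. Let

$$R(\tau):=\inf_{\hat T}\sup_{\lambda\in\mathcal L}\mathbb E\,d\big(\hat T(\mathbf y),T(\lambda)\big)$$

be the minimax risk in scheme (1), with randomized estimators allowed. Let $R^*(\rho)$ be the corresponding risk for an annotated sample of rate $\rho$. Both risks are nonincreasing in the rate, by thinning, and $R^*(\tau)\le R(\tau)$. The letters $c,C$ denote positive absolute constants.

**Assumptions (T):**

(T1) $d(T(\lambda),T(\lambda'))\le\|\lambda-\lambda'\|$ for all $\lambda,\lambda'\in\mathcal L$.

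(T2) The metric has negative type: $d(s,t)=|\Phi(s)-\Phi(t)|^2$ for some map $\Phi$ into a Hilbert space with norm $|\cdot|$.

Assumption (T2) holds for the real line, for Hilbert spaces and for $L^1$ spaces. In particular, it holds for the Wasserstein distance $W_1$ on the line.

**Theorem 1.** *Let (T1) hold, let $\tau>0$ and $1/n\le\rho<1$, and put*

$$\ell:=\log(1/\rho),\qquad \varepsilon:=(\tau\ell)^{-1/2}+\rho^{1/32}.$$

*(i) If (T2) holds, then*

$$R(\tau)\le4R^*(\rho)+C\varepsilon. \tag{2}$$

*(ii) Let the metric be arbitrary. If $T(\mathcal L)$ is covered by at most $e^H$ balls of radius $\delta$, where $H\ge1$, then*

$$R(\tau)\le\delta+C\Big(1+\frac{\log H}{\ell}\Big)\big(R^*(\rho)+\varepsilon\big). \tag{3}$$

*In particular, (T1) alone gives*

$$R(\tau)\le C\,\frac{\log n}{\ell}\,\big(R^*(\rho)+\varepsilon\big). \tag{4}$$

The next result shows that the term $(\tau\ell)^{-1/2}$ is unavoidable.

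**Theorem 2.** *There is an absolute constant $\rho_0>0$ with the following property. For all $\tau>0$ and $1/n\le\rho\le\rho_0$, some real parameter satisfying (T1) has*

$$R^*(\rho)\le\sqrt\rho+(n\rho)^{-1/2},\qquad R(\tau)\ge c\min\{1,(\tau\ell)^{-1/2}\}.$$

**Corollary.** *Let $n\to\infty$.*

*(i) Let $\rho_n\to0$ and $n\rho_n\to\infty$. The implication*

$$R^*(\rho_n)\to0\ \Longrightarrow\ R(\tau_n)\to0$$

*holds for all sequences of real parameters satisfying (T1) if and only if $\tau_n\log(1/\rho_n)\to\infty$.*

*(ii) Let a sequence of parameters satisfy (T1). Suppose that either (T2) holds, or the covering numbers of $T(\mathcal L)$ at each fixed radius are bounded in $n$. Then $R(\tau_n)\to0$ for some $\tau_n\to0$ if and only if $R^*(\rho_n)\to0$ for some $\rho_n\to0$.*

**Remark 1.** The conversion behind (2) is explicit and works at each $\lambda$ separately. Its risk at $\lambda$ is at most $4r+C\varepsilon$, where $r$ is the largest risk of the original estimator at points of $\mathcal L$ within distance $C\varepsilon$ of $\lambda$. An estimator designed for a submodel can therefore be converted as well, provided that it tolerates perturbations of this size.

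**Remark 2.** Some continuity is necessary. The functional $n^{-1}\sum_j\lambda_j\mathbf 1\{\lambda_j\in\mathbb Q\}$ has $R^*(\rho)\le(n\rho)^{-1/2}$, whereas $R(\tau)\ge1/2$ for every $\tau$. We do not know whether the factor $\log n/\ell$ in (4) can be removed. It is bounded when $\rho\le n^{-\alpha}$ for a fixed $\alpha>0$.

**Examples:**

(a) *Structural distributions of groups.* Let $\Delta_1,\dots,\Delta_L$, $L<n$, be any partition of the cells, and let $G_{n,i}$ be the empirical distribution of $(\lambda_j)_{j\in\Delta_i}$. For the parameter $(G_{n,1},\dots,G_{n,L})$ with the distance $\sum_in^{-1}|\Delta_i|\,W_1(G_{n,i},G'_{n,i})$,

$$R(\tau)\le C\big\{(\tau\log(n/L))^{-1/2}+(L/n)^{1/64}\big\}.$$

For $L=1$ and $\tau\le1$ this recovers the rate of Han *et al.* (2018). The assumptions of Radavičius (2020) allow much smaller $\tau$, but here nothing is assumed about the groups.

(b) *Distance to a model.* Let $\Theta\subset\mathcal L$ have a $\delta$-net of at most $e^H$ of its points, where $1\le H<n$. For $T(\lambda)=\inf_{\theta\in\Theta}\|\lambda-\theta\|$,

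$$R(\tau)\le4\delta+C\big\{(\tau\log(n/H))^{-1/2}+(H/n)^{1/64}\big\}.$$

So the lack of fit of any model whose metric entropy is $o(n)$ at each fixed radius can be estimated from very sparse data. This includes the smooth model $\lambda_j=g(j/n)$, with $g$ in a fixed ball of functions of bounded variation.

(c) *Looking up chosen cells.* Let $T$ be real and satisfy

$$|T(\lambda)-T(\lambda')|\le\frac1n\sum_j\min\{1,|\lambda_j-\lambda'_j|\}.$$

Suppose that a randomized procedure reads at most $q\ge1$ adaptively chosen coordinates of $\lambda$ and has expected error at most $r$ on $\mathcal L$. Then, for $n\ge2$,

$$R(\tau)\le4r+C\Big\{\sqrt{q/(\tau\log n)}+n^{-1/(128q)}\Big\}.$$

Hence, if each fixed accuracy is attainable with a bounded number of look-ups, it is attainable from $O(n/\log n)$ plain observations.

## 3. Proofs

The constant estimator $T(0)$ shows that $R(\tau)\le1$. In proving Theorem 1 we may therefore assume that $\tau\ell\ge1$ and that $\rho$ is below a small absolute constant. These assumptions are in force in Lemmas 1–3. Put

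$$M=\rho^{-1/32},\qquad B=4M,\qquad s=M^{-4},\qquad b=\sqrt{\ell/2},\qquad \mu_j=\tau\lambda_j.$$

Let $\xi$ have density proportional to $(\sin(u/4)/u)^4$. Then $\mathbb E\xi^2<\infty$, and the characteristic function $\psi$ of $\xi$ vanishes outside $[-1,1]$. Let $\zeta$ be an independent symmetric sign.

Split $\mathbf y=\mathbf y'+\mathbf y''$ by fair thinning, so that the two parts are independent and $Poisson_n(\tau\lambda/2)$. Call cell $j$ *heavy* if $y_j'>M^2$, and *light* otherwise.

Independently of the data and across cells, draw $V_j$ as follows. With probability $1-s$ it is a copy of $\zeta\sqrt{\mu_j}+\xi/b$, and with probability $s$ it is uniform on $[-B,B]$. Set

$$v_j=\begin{cases}2y_j'/\tau,&j\text{ heavy},\\ \tau^{-1}V_j^2\,\mathbf 1\{|V_j|\le B\},&j\text{ light}.\end{cases}$$

The variables $V_j$ serve only the analysis. They are not observed.

**Lemma 1.** *There is an absolute constant $C_0$ such that, for every $\lambda\in\mathcal L$, the vector $\tilde\lambda:=v/(1+C_0\varepsilon)$ satisfies*

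$$\mathbb P\{\tilde\lambda\in\mathcal L,\ \|\tilde\lambda-\lambda\|\le2C_0\varepsilon\}\ge1-1/M.$$

*Proof.* The Cauchy–Schwarz and Markov inequalities give

$$\mathbb E|v_j-\lambda_j|\mathbf 1\{j\text{ heavy}\}\le\frac2\tau\sqrt{\frac{\mu_j}2}\sqrt{\frac{\mu_j}{2M^2}}=\frac{\lambda_j}M.$$

For a light cell, the uniform component contributes at most $s(\lambda_j+B^2/\tau)\le C(1+\lambda_j)/M$. In the other component,

$$|v_j-\lambda_j|\le\frac{2\sqrt{\lambda_j}\,|\xi|}{b\sqrt\tau}+\frac{\xi^2}{b^2\tau}+\lambda_j\mathbf 1\{|V_j|>B\}.$$

If $\mu_j\le4M^2$, then $|V_j|>B$ requires $|\xi|>2M$, which has probability at most $C/M^2$. If $\mu_j>4M^2$, then Chebyshev's inequality gives

$$\mathbb P\{j\text{ light}\}\le8/\mu_j\le2/M^2. \tag{5}$$

Altogether, $\mathbb E|v_j-\lambda_j|\le C\varepsilon(1+\lambda_j)$, and so $\mathbb E\|v-\lambda\|\le C\varepsilon$.

Using (5) again for $\mu_j>4M^2$, together with $1/\tau\le\ell$, we obtain

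$$\mathbb E(v_j-\lambda_j)^2\le\frac{2\lambda_j}\tau+\frac{B^4}{\tau^2}+\lambda_j^2\,\mathbb P\{j\text{ light}\}\le C\ell^2M^4(1+\lambda_j).$$

The $v_j$ are independent and $1/n\le M^{-32}$. Hence $\operatorname{Var}\|v-\lambda\|\le C\ell^2M^{-28}$. Since $\varepsilon\ge1/M$, Chebyshev's inequality shows that $\|v-\lambda\|\le C_0\varepsilon$ with probability at least $1-1/M$. Both assertions hold on this event. □

Next we transform the second half of the data. Given $y_j''$, draw a $\chi^2$ variable with $2y_j''+1$ degrees of freedom, and let $X_j$ be its square root with an independent symmetric sign. By the Poisson mixture representation of the noncentral $\chi^2$ law, $X_j$ is distributed as $\zeta\sqrt{\mu_j}$ plus an independent standard normal variable. Therefore

$$\mathbb Ee^{itX_j}=\cos(t\sqrt{\mu_j})\,e^{-t^2/2}. \tag{6}$$

Fix $\mathbf y'$, a set $Z$ of cells and a number $\sigma\in[M^{-3},1]$. We compare two observations:

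- $W$ is an annotated sample of rate $\rho$ from $\tilde\lambda$, after the coordinates of $\tilde\lambda$ in $Z$ have been replaced by zero;
- $D=(I_j,I_jX_j)_{j\notin Z}$, where the $I_j$ are independent $Bernoulli(\sigma)$ variables, independent of everything else.

Part (i) of Theorem 1 needs only $Z=\emptyset$ and $\sigma=1$.

**Lemma 2.** *There is a linear map $A$, not depending on $\lambda$, that takes bounded measurable functions of $W$ with values in a separable Hilbert space to such functions of $D$. It preserves constants and, for every $\lambda$ and conditionally on $\mathbf y'$,*

$$\mathbb E\,Af(D)=\mathbb Ef(W),\qquad \mathbb E|Af(D)|^2\le\mathbb E|f(W)|^2. \tag{7}$$

*Proof.* Given $\mathbf y'$, the records of $W$ are independent. Denote their laws by $Q_j$. We first construct a kernel $A_j$ for each cell.

If $j$ is heavy or $j\in Z$, then $Q_j$ is known. Put $A_jf=Q_jf$. The one-cell version of (7) follows from Jensen's inequality.

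Now let $j\notin Z$ be light. For $|u|\le B$ define

$$g(u,X)=\frac{1-s}{2\pi}\int_{-b}^b\cos\big(t(u-X)\big)\,\psi(t/b)\,e^{t^2/2}\,dt+\frac s{2B}.$$

By (6) and Fourier inversion, $\phi(u):=\mathbb Eg(u,X_j)$ is the density of $V_j$ on $[-B,B]$. Moreover,

$$\phi\ge\frac s{2B},\qquad g^2\le b^2e^{b^2}=\frac\ell2M^{16}. \tag{8}$$

Let $o=(0,0)$ be the empty record. Let $\Pi_u$ be the law of the annotated record of a cell whose expected frequency is $u^2/(\tau(1+C_0\varepsilon))$. For $|u|\le B$,

$$\Pi_u\{w\ne o\}\le\rho B^2/\tau\le16\ell M^{-30}. \tag{9}$$

For a bounded real function $f$ of one record, write $h=f-f(o)$. Then

$$Q_jf=f(o)+\int_{-B}^B\phi(u)\,\Pi_uh\,du.$$

Define

$$A_jf=f(o)+\frac{I_j}\sigma\int_{-B}^Bg(u,X_j)\,\Pi_uh\,du.$$

This is a signed kernel of bounded total variation that does not involve $\lambda$. It preserves constants, and $\mathbb EA_jf=Q_jf$.

Since $h(o)=0$, (9) and the Cauchy–Schwarz inequality give $(\Pi_uh)^2\le16\ell M^{-30}\,\Pi_uh^2$. By (8), $\int_{-B}^B\Pi_uh^2\,du\le(2B/s)\,Q_jh^2$. Applying the Cauchy–Schwarz inequality to the integral over $u$, we get

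$$\mathbb E(A_jh)^2\le\frac{2B}\sigma\cdot\frac\ell2M^{16}\cdot16\ell M^{-30}\cdot\frac{2B}s\,Q_jh^2=\frac{512\,\ell^2}{\sigma M^8}\,Q_jh^2\le Q_jh^2.$$

Consequently,

$$\mathbb E(A_jf)^2=f(o)^2+2f(o)\,Q_jh+\mathbb E(A_jh)^2\le Q_jf^2.$$

Finally, take $A=A_1\otimes\dots\otimes A_n$ and apply the kernels one at a time. At step $j$, use the one-cell relations with the other arguments fixed, and then integrate over those arguments, which are independent of cell $j$. Each step preserves the mean and does not increase the second moment. This proves (7) for real $f$. Summing over an orthonormal basis gives the general case. □

The next lemma says that $D$ is *less noisy* than $W$ in the sense of Körner and Marton (1977). The passage through $\chi^2$ divergences is due to Makur and Polyanskiy (2018).

**Lemma 3.** *Keep $\mathbf y'$ and $Z$ fixed. Let $(U,\lambda)$ be a random pair with finitely many values. Given this pair, let $W$ and $D$ have the laws corresponding to $\lambda$. Then the mutual informations satisfy $I(U;W)\le I(U;D)$.*

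*Proof.* For two mixing distributions of $\lambda$, let $P_W,Q_W$ and $P_D,Q_D$ be the resulting laws of $W$ and $D$. We have

$$\chi^2(P\|Q)=\sup_f\{2Pf-Qf^2-1\},$$

with the supremum over bounded $f$. Replacing $f$ by $Af$ and using (7) gives $\chi^2(P_W\|Q_W)\le\chi^2(P_D\|Q_D)$. The identity

$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tQ\big)\,\frac{dt}t$$

extends this inequality to the Kullback–Leibler divergence. Apply it to the conditional law of $\lambda$ given $U$ and to the marginal law of $\lambda$, and average over $U$. □

The lower bound uses two mixing distributions with nearly equal mixtures, as in Lepski, Nemirovski, and Spokoiny (1999), Valiant and Valiant (2011), and Wu and Yang (2019).

**Lemma 4.** *Let $K\ge1$ be an integer and $0<a\le\pi/8$. There are distributions $\nu_0$ on the even integers and $\nu_1$ on the odd integers such that*

$$\sum_zz^2\nu_i(z)\le CK^2\quad(i=0,1),\qquad \sum_z|z|\,\nu_1(z)\ge cK,$$

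*and the mixtures $P_i=\sum_z\nu_i(z)\,Poisson(az^2)$ are within total variation distance $Ce^{-\pi^2/(32a)}$.*

*Proof.* Let

$$\omega(z)=\Big(\frac{\sin(\pi z/8K)}{\pi z/8K}\Big)^4,$$

and take $\nu_i$ proportional to $\omega$ on the integers of parity $i$. On the real line, $\omega(z)\le\min\{1,CK^4z^{-4}\}$, and $\omega\ge c$ on $[-4K,4K]$. So both normalizing sums have order $K$, and the moment bounds follow.

For $|f|\le1$, consider the entire function

$$F(z)=e^{-az^2}\sum_{y\ge0}f(y)\frac{(az^2)^y}{y!}.$$

It satisfies $|F(z)|\le e^{2a(\operatorname{Im}z)^2}$. For $Y\ge1$ we also have

$$\int|\omega(x\pm iY)|\,dx\le CKe^{\pi Y/2},\qquad |\sin\pi(x\pm iY)|\ge e^{\pi Y}/4.$$

Integrate $\omega(z)F(z)/\sin\pi z$ around rectangles with horizontal sides $\operatorname{Im}z=\pm Y$ and vertical sides at half-integers tending to $\pm\infty$. The residue theorem gives

$$\Big|\sum_{z\in\mathbb Z}(-1)^z\omega(z)F(z)\Big|\le CKe^{-\pi Y/2}\sup_{|\operatorname{Im}z|=Y}|F(z)|.$$

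Taking $F\equiv1$ and $Y\to\infty$ shows that the two normalizing sums are equal. Taking $Y=\pi/(8a)$ and dividing by their common value gives $|P_0f-P_1f|\le Ce^{-\pi^2/(32a)}$. □

**Proof of Theorem 1.** Let $\hat T$ be an estimator for annotated samples with maximal risk $r$. Replace it by $T(0)$ whenever $d(\hat T,T(0))>2$. This does not increase its loss on $\mathcal L$, and makes the loss at most $3$.

Let $Z$ be a random set, independent of $(\mathbf y',\tilde\lambda)$, with $\mathbb P\{j\in Z\}\le2/M$ for every $j$. On the event of Lemma 1, setting the coordinates in $Z$ to zero keeps $\tilde\lambda$ in $\mathcal L$ and moves it by at most $2/M$ on average. Hence, by (T1),

$$\mathbb E\,d\big(\hat T(W),T(\lambda)\big)\le r+2C_0\varepsilon+5/M=:r'. \tag{10}$$

Note that $r'\le r+C\varepsilon$.

*(i)* Take $Z=\emptyset$, $\sigma=1$ and $f=\Phi(\hat T)$. The statistic $Af$ is computed from the plain counts and independent randomization. Apply (7) to $f-\Phi(T(\lambda))$, average over $\mathbf y'$, and use (10). This gives

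$$\mathbb E|Af-\Phi(T(\lambda))|^2\le r'.$$

From a countable dense subset of $\mathcal M$, choose $\check T$ to minimize $|\Phi(\check T)-Af|$ up to an arbitrarily small $\eta>0$. Then

$$|\Phi(\check T)-\Phi(T(\lambda))|\le2|Af-\Phi(T(\lambda))|+\eta.$$

So $\check T$ has risk at most $(2\sqrt{r'}+\eta)^2$. This proves (2). It also proves Remark 1, because (10) with $Z=\emptyset$ uses the risk of $\hat T$ only within distance $2C_0\varepsilon$ of $\lambda$.

*(ii)* We may assume that $\delta\le1$ and that each ball meets $T(\mathcal L)$. Restrict the estimates to the finite set of centres, so that the loss is at most $3$. The randomized rules form a compact convex set in the product topology, and the risk at each $\lambda$ is continuous and affine on it. By the minimax theorem (Fan 1953), it suffices to bound the Bayes risk for every finitely supported prior on $\lambda$. Fix such a prior.

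Put

$$m=\lceil M\rceil,\qquad J=\lceil\log H/\log M\rceil+2,\qquad \sigma=M^{-3}.$$

Then $J\le C(1+\log H/\ell)$. If $J>M$, then $J\varepsilon\ge1$ and (3) is trivial, so let $J\le M$.

We reveal the variables $X_j$ in steps. At step $t$, each cell not selected before is selected independently with probability $\sigma$. Let $D_t$ record the selected cells and their $X_j$, and put $S_t=(\mathbf y',D_1,\dots,D_t)$. Let $W_t$ be a fresh version of $W$ given $(\lambda,\mathbf y')$, with $Z$ the set of cells selected in the first $t$ steps. For $t\le Jm$ we have $t\sigma\le2/M$, so (10) applies to $W_t$. Given $S_t$, Lemma 3 applies to the pair $W_t,D_{t+1}$.

For $0\le i\le J$ we construct nonrandom times $t_i\le im$ and random centres $U_i$. Each $U_i$ is generated from $(\lambda,S_{t_i})$ and independent randomness, and satisfies

$$I(U_i;\lambda\mid S_{t_i})\le Hm^{-i},\qquad \mathbb E\,d(U_i,T(\lambda))\le\delta+2ir'. \tag{11}$$

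Start with $t_0=0$ and a centre $U_0$ within distance $\delta$ of $T(\lambda)$.

Suppose that (11) holds for some $i<J$. We use a chain rule argument like that in the pinning lemma of Montanari (2008). By the chain rule and data processing,

$$\sum_{t=t_i}^{t_i+m-1}I(U_i;D_{t+1}\mid S_t)=I(U_i;S_{t_i+m}\mid S_{t_i})\le I(U_i;\lambda\mid S_{t_i}).$$

Let $t=t_{i+1}$ be the index of the smallest term. Lemma 3 gives

$$I(U_i;W_t\mid S_t)\le Hm^{-i-1}.$$

Draw $U_{i+1}$ afresh from the conditional law of $U_i$ given $(W_t,S_t)$. Then $(U_{i+1},W_t,S_t)$ has the same law as $(U_i,W_t,S_t)$, and $U_{i+1}$ is independent of $\lambda$ given $(W_t,S_t)$. Therefore

$$I(U_{i+1};\lambda\mid S_t)\le I(U_{i+1};W_t\mid S_t)\le Hm^{-i-1}.$$

The same equality of laws and two applications of (10) yield

$$\mathbb E\,d(U_{i+1},T(\lambda))\le\mathbb E\,d(U_i,\hat T(W_t))+r'\le\mathbb E\,d(U_i,T(\lambda))+2r'.$$

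This establishes (11) for $i+1$.

Finally, draw $\check T$ from the conditional law of $U_J$ given $S_{t_J}$. It is a randomized function of the plain counts. Since $Hm^{-J}\le M^{-2}$, Pinsker's inequality shows that the laws of $(\lambda,\check T)$ and $(\lambda,U_J)$ are within total variation distance $1/M$. The Bayes risk of $\check T$ is thus at most $\delta+2Jr'+3/M$, which proves (3).

For (4), round the coordinates of $\lambda$ down to multiples of $1/n$. This gives a cover with $\delta=1/n\le\varepsilon$ and $H=n\log(n^2+1)$. Now use (3) and $\ell\le\log n$. □

**Proof of Theorem 2.** Let $c_1$ be a small absolute constant. By monotonicity in $\tau$ we may assume that $\tau\ell\ge c_1^{-2}$. Apply Lemma 4 with

$$a=1/(10\ell),\qquad K=\lfloor c_1\sqrt{\tau\ell}\rfloor,$$

and let $F_i$ be the law of $az^2/\tau$ under $\nu_i$. For $c_1$ small enough, both laws have mean at most $1/100$. The corresponding laws of a count are within total variation distance $C\rho^3$.

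Let $\varphi(u)$ be the distance from $u$ to the set $\{az^2/\tau:z\text{ even}\}$. It is $1$-Lipschitz, satisfies $0\le\varphi(u)\le u$, and vanishes $F_0$-almost surely. For odd $z$ we have $\varphi(az^2/\tau)=a(2|z|-1)/\tau$. Hence

$$\gamma:=\int\varphi\,dF_1\ge c(\tau\ell)^{-1/2},\qquad \int\varphi^2\,dF_1\le C\gamma^2. \tag{12}$$

Take $k=\lfloor n/m\rfloor$ disjoint groups $\Delta_i$, each of $m=\min\{n,\lceil\rho^{-2}\rceil\}$ cells. Then $km\ge n/2$ and $m\ge1/\rho$.

We combine the groups by a code of large dual distance, a device familiar from property testing (Ben-Sasson, Harsha, and Raskhodnikova 2005). For an absolute constant $\kappa>0$, there are a linear code $\mathcal C\subset\{0,1\}^k$ and a vector $e$ with two properties:

- any at most $\kappa k$ coordinates of a uniform codeword are independent fair bits;
- the Hamming distance from $e$ to $\mathcal C$ is at least $\kappa k$.

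Indeed, for large $k$ the Gilbert–Varshamov bound gives a linear code of dimension at least $k/2$ and minimum distance greater than $\kappa k$. Take $\mathcal C$ to be its dual. For small $\kappa$, the at most $2^{k/2}$ balls of radius $\kappa k$ around its words do not cover the cube. For the finitely many remaining $k$, take $\mathcal C=\{0\}$ and decrease $\kappa$ so that $\kappa k<1$.

Define

$$t_i(\lambda)=\frac1n\sum_{j\in\Delta_i}\varphi(\lambda_j),\qquad T(\lambda)=\min_{\beta\in\mathcal C}\sum_{i=1}^k\Big|t_i(\lambda)-\frac{m\gamma}n\beta_i\Big|.$$

This parameter satisfies (T1).

From an annotated sample, estimate $t_i$ by $(n\rho)^{-1}\sum x_j\varphi(\lambda_j)/\lambda_j$, the sum being over the observed cells of $\Delta_i$. This estimator is unbiased, with variance at most $n^{-2}\rho^{-1}\sum_{j\in\Delta_i}\lambda_j$. Substituting into $T$ and using the Cauchy–Schwarz inequality gives

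$$R^*(\rho)\le\sqrt{k/(n\rho)}\le(m\rho)^{-1/2}\le\sqrt\rho+(n\rho)^{-1/2}.$$

For the lower bound, consider two priors. Under the first, $\beta$ is uniform on $\mathcal C$. Under the second, it is uniform on the coset $\mathcal C+e$. Given $\beta$, the $\lambda_j$ are independent, with law $F_{\beta_i}$ for $j\in\Delta_i$, and the remaining coordinates are zero.

The two possible laws of the counts in a group are at total variation distance $\eta\le Cm\rho^3\le C\rho$. They therefore share a common component of weight $1-\eta$. So the data can be generated by reading each bit $\beta_i$ independently with probability $\eta$ and using the common component for the unread bits. If at most $\kappa k$ bits are read, their law is the same under both priors. By Markov's inequality, the two laws of the data are within distance $\eta/\kappa\le0.1$ when $\rho_0$ is small.

Put $h=\kappa km\gamma/n$. By (12), under either prior,

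$$\mathbb E\sum_i\Big|t_i-\frac{m\gamma}n\beta_i\Big|\le\frac{Ck\gamma\sqrt m}n\le\frac h{400},$$

again when $\rho_0$ is small. Also $\mathbb P\{\lambda\notin\mathcal L\}\le0.01$. Hence, with probability at least $0.98$, the first prior gives $\lambda\in\mathcal L$ and $T\le h/4$. With the same probability bound, the second gives $\lambda\in\mathcal L$ and $T\ge3h/4$.

For any estimator $\hat T$, the test $\mathbf 1\{\hat T>h/2\}$ errs with probability at least $0.45$ under one of the priors. Thus $R(\tau)\ge0.43\,h/4\ge c\gamma$. □

**Proof of Corollary.** In (i), sufficiency follows from (2). If $\tau_n\log(1/\rho_n)$ is bounded along a subsequence, Theorem 2 supplies a counterexample.

In (ii), one direction follows from $R^*\le R$. For the other, we may replace $\rho_n$ by $\max\{\rho_n,1/n\}$. Take $\tau_n=(\log(1/\rho_n))^{-1/2}$, so that $\tau_n\to0$ and $\varepsilon\to0$. Under (T2), apply (2). Otherwise apply (3), letting first $n\to\infty$ and then $\delta\to0$. □

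**Proofs for the Examples.** In each case we bound $R^*(\rho)$ and apply (2).

(a) Represent the parameter in $L^1$ by the functions $\bar G_i(t)=n^{-1}\#\{j\in\Delta_i:\lambda_j>t\}$. Estimate them by giving each observed cell the weight $1/(1-e^{-\rho\lambda_j})$. The estimator of $\bar G_i(t)$ is unbiased, with variance at most $\bar G_i(t)/(n(e^{\rho t}-1))$. Since $\sum_i\bar G_i(t)\le\min\{1,1/t\}$, its risk is at most

$$\int_0^\infty\Big(\frac{L\min\{1,1/t\}}{n(e^{\rho t}-1)}\Big)^{1/2}dt\le C(1+\ell)\sqrt{\frac L{n\rho}}.$$

Projection onto the compact set $T(\mathcal L)$ at most doubles the risk. Take $\rho=\sqrt{L/n}$.

(b) For a net point $\theta$ and $\lambda_j>0$, put $a_j=(|\lambda_j-\theta_j|-\theta_j)/\lambda_j\in[-1,1]$. The statistic $\|\theta\|+(n\rho)^{-1}\sum_jx_ja_j$ is unbiased for $\|\lambda-\theta\|$. After centring, the sum $\sum_jx_ja_j$ has cumulant generating function at most $n\rho u^2$ for $|u|\le1$.

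Take $\rho=\sqrt{H/n}$ and $u=\sqrt\rho$. The expected maximal error over the net is at most

$$\frac{H+\log2}{n\rho u}+u\le3\sqrt\rho.$$

Minimizing the statistic over the net gives $R^*(\rho)\le\delta+3\sqrt\rho$.

(c) We discard frequently queried cells and then replace queries by sampling, following the idea of Katz and Trevisan (2000) and Fischer, Lachish, and Vasudev (2015). Assume that $T(0)=0$ and that the procedure takes values in $[-1,1]$. Put $\rho=n^{-1/(4q)}$, which we may assume small, and $\delta=\rho^{1/10}$.

The grid $\delta\mathbb Z\cap[0,1/\delta]$ has $K\le2\delta^{-2}$ points. On grid inputs, the procedure is a random decision tree of depth at most $q$. It has at most $K^q$ internal nodes, and we may assume that no query is repeated along a path. Let $\alpha_j$ be the probability that cell $j$ occurs in the tree, so that $\sum_j\alpha_j\le K^q$. Discard the at most $\delta n$ cells with $\alpha_j>K^q/(\delta n)$.

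Set $\bar\lambda_j=0$ if $j$ is discarded or $\lambda_j>1/\delta$. Otherwise round $\lambda_j$ down to the grid. Then $\bar\lambda\in\mathcal L$ and $|T(\bar\lambda)-T(\lambda)|\le3\delta$. For grid points $a\ne0$ put

$$E_{j,a}=\frac{\mathbf 1\{x_j>0,\ \bar\lambda_j=a\}}{1-e^{-\rho\lambda_j}},\qquad E_{j,0}=1-\sum_{a\ne0}E_{j,a},$$

with $0/0=0$. These statistics are unbiased for the indicators $\mathbf 1\{\bar\lambda_j=a\}$. They are nonrandom for discarded cells, and $\sum_a|E_{j,a}|\le5/(\rho\delta)$.

Write the output of a tree as a sum, over its leaves, of the leaf value times a product of indicators. Substitute $E_{j,a}$ for the indicators. The result is unbiased for the output at $\bar\lambda$ and is bounded by $(5/(\rho\delta))^q$. Average it over the law of the tree. The bias for $T(\lambda)$ is then at most $r+3\delta$.

Two independent trees share a retained cell with probability at most $K^{2q}/(\delta n)$. If they share none, their statistics are independent. So the variance of the average is at most

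$$\Big(\frac{5K}{\rho\delta}\Big)^{2q}\frac1{\delta n}\le(100\rho^{1.4})^q\rho^{-0.1}\le C\rho.$$

Hence $R^*(\rho)\le r+C\rho^{1/10}$. □
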